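# The Worst Ranking Rules for a Differentially Private Histogram

Claude

*Autonomous unpublished manuscript*

**Abstract.** A private histogram of rankings is published before anyone chooses a rule to aggregate it. This paper asks how inaccurate the aggregated ranking can be when the user may choose any neutral maximum likelihood rule. There are $M$ candidates, $N\to\infty$ voters, and Gaussian noise of deviation $\sigma$. For profiles uniform on the rank simplex and all large $M$, the largest error rate is asymptotically $\sigma(M!-1)^2/(\sqrt\pi N)$, and it is attained only by rules that follow the rarest ballot. For independent uniform ballots, the largest error rate is $\sigma\sqrt{M!/N}\,\exp(\Theta(\sqrt{M\ln M}))$. The last factor is polynomially related to Landau's function, the largest order of a permutation of the candidates. Both results come from an inequality for weighted Cayley graphs whose constant does not depend on the weights.

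## I. Introduction

Surveys, elections and recommender systems collect rankings, and the people who later analyze them seldom agree on an aggregation rule. A curator can serve all of them at once by publishing how many voters submitted each ranking. Adding Gaussian noise to these counts makes the release differentially private [2], but it may change the aggregated ranking.

Shang, Wang, Cuff and Kulkarni [1] proposed this release and bounded the probability of such a change for all positional rules. A positional rule cuts the simplex of profiles into $M!$ congruent polytopes by $\binom M2$ hyperplanes, and they estimate each cut by Webb's theorem on sections of the simplex [3]. However, nothing confines the user to positional rules. The Kemeny rule, the modal ranking rule [5] and the other neutral maximum likelihood rules [4] also produce $M!$ congruent polytopes. These may be separated by up to $\binom{M!}2$ hyperplanes, and the method of [1] pays for each of them. In this paper, we ask which of these rules is the most sensitive to the noise, and how sensitive it is.

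To our knowledge, this question has not been studied. Later work on private voting designs a mechanism for a given rule or objective [6], [7], [8]. The probability of a near tie is analyzed for general hyperplane rules in [9] and [10], with constants that depend on the rule. For independent ballots, our question is equivalent to counting the vertices of a random planar projection of an orbit polytope. Black and Criado [11] bound such counts by edge length ratios and by angles of normal cones, which can degenerate in our class. Our main inequality concerns electrical flows, where the related bounds of [12] and [13] are normalized by the edge weights or depend on expansion.

Our contributions are the following.

- In the model of [1], we find the exact worst case for all large $M$, together with all extremal rules. The factor $\binom M2$ for positional rules becomes $M!-1$ (Theorem 4).
- For independent uniform ballots, the factor $\binom M2$ becomes $\exp(\Theta(\sqrt{M\ln M}))$ (Theorem 3). No polynomial bound holds, yet the worst case is far below $M!$.
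- We bound the total current in a weighted Cayley graph of the symmetric group by the net current, uniformly over the weights (Theorem 2).

Section II defines the rules and the error rate, and lists the results we quote. Section III proves the bounds. Section IV gives the matching examples, and Section V concludes.

## II. Differential Privacy and Ranking Scoring Rules

### A. Definitions and Notations

Let $G$ be the symmetric group on $M\ge3$ letters, and let $n=M!$. A ranking is an element of $G$, read as a map from positions to candidates. The group acts on $\mathbb R^G$ by $ge_\tau=e_{g\tau}$, where $e_\tau$ is a coordinate vector. We write $\mathbf 1$ for the all-ones vector and $\|\cdot\|$ for the Euclidean norm. The histogram of the $N$ ballots is $q\in\mathbb R^G$.

**Definition 1.** Let $s\in\mathbb R^G$ satisfy $gs\ne s$ for all $g\neq\mathrm{id}$. The *ranking scoring rule* $\mathcal R_s$ maps $q$ to the ranking $y$ that maximizes $\langle ys,q\rangle$. Ties are broken at random.

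These are the neutral simple ranking scoring functions of [4], where they are shown to be exactly the neutral maximum likelihood rules. The condition $gs\neq s$ only excludes rules under which two rankings always tie. Scaling $s$ by a positive number or adding a multiple of $\mathbf 1$ does not change the rule.

The positional rule with nonconstant weights $w_1\ge\dots\ge w_M$ has $s_\tau=\sum_j(M-j)w_{\tau^{-1}(j)}$. The Kemeny rule has $s_\tau$ equal to minus the number of inversions of $\tau$. For $o\in G$, we call $s=-e_o$ a *rarest ballot rule*. It finds the least frequent ballot $\tau$ and returns $\tau o^{-1}$, for example $\tau$ reversed.

### B. The Privacy Preserving Algorithm

Let $0<\epsilon,\delta<1$. As in [1], the curator releases
$$\hat q=q+\mathcal N(0,\sigma^2I),\qquad \sigma^2=2\ln(2/\delta)/\epsilon^2,$$
which is $(\epsilon,\delta)$-differentially private.

**Definition 2.** The error rate of $\mathcal R_s$ is $P_e=\Pr[\mathcal R_s(q)\ne\mathcal R_s(\hat q)]$.

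There are two standard meanings of a uniformly random profile. In the *simplex model*, used in [1], $q/N$ is uniform on the probability simplex $\mathcal V\subset\mathbb R^G$. In the *impartial model*, the $N$ ballots are independent and uniform on $G$. In both, we first let $N\to\infty$ for a fixed rule.

### C. Quoted Results

Let $\nu=\sqrt{M\ln M}$. Let $\ell_M$ be the largest order of an element of $G$. Let $D$ be the largest diameter of a connected undirected Cayley graph of a subgroup of $G$.

**Theorem 1.**

(a) (Landau [14]) $\ell_M=e^{(1+o(1))\nu}$.

(b) (Babai and Seress [15]) $D\le e^{(1+o(1))\nu}$.

(c) (Collins [16]) For $t\ge71$, every finite subgroup of $GL_t(\mathbb C)$ has an abelian subgroup of index at most $(t+1)!$.

(d) (Kovács and Praeger [17]) An abelian quotient of a subgroup of $G$ has order at most $3^{M/3}$.

We also use standard facts on log-concavity [18]. It is preserved by linear maps and by conditioning on convex sets. If a real random variable $Y$ has a log-concave density, then this density is at most $1/\sqrt{\operatorname{Var}Y}$, we have $\Pr[Y\ge\mathbb EY]\ge1/e$, and $t\mapsto\Pr[Y>t]$ is log-concave.

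## III. General Error Bounds

We first express the error rate as a surface area. We then prove an inequality on Cayley graphs and use it to bound this area in each model.

### A. Geometric Perspective of Ranking Scoring Rules

For $g\ne\mathrm{id}$, let $u_g=(s-gs)/\|s-gs\|$, which is orthogonal to $\mathbf 1$. The identity wins on the cone
$$K=\{z:\langle u_g,z\rangle\ge0\text{ for all }g\neq \mathrm{id}\},$$
and $y$ wins on $yK$. The hyperplanes $u_g^\perp$ are distinct, because no three points of a sphere are collinear. The wall between $K$ and $gK$ is $F_g=K\cap gK=K\cap u_g^\perp$.

In the simplex model, let $X\in\mathbb R^G$ have independent exponential coordinates of mean one. In the impartial model, let $X$ be standard Gaussian. In both cases $\Pr[X\in K]=1/n$. With $\varphi$ the density of $X$, define
$$a_g=n\int_{F_g}\varphi\;d\mathrm{Vol}_{n-1},\qquad A=\frac12\sum_{g\ne\mathrm{id}}a_g .$$
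Thus $A$ is the total weighted area of all walls of the partition. We write $A_{\rm S}$ and $A_{\rm I}$ in the two models. Since $g^{-1}F_g=F_{g^{-1}}$, we have $a_g=a_{g^{-1}}$.

**Proposition 1.** In the simplex model,
$$\lim_{N\to\infty}NP_e=\sqrt{2/\pi}\;\sigma(n-1)A_{\rm S}.$$
In the impartial model, all limit points of $\sqrt{N/n}\,P_e$ lie in $[\sigma A_{\rm I}/6,\ 3\sigma A_{\rm I}/2]$.

*Proof.* The noise has norm at most $\ln N$, except with probability $o(1/N)$. Consider the finitely many hyperplanes on which two rankings have equal scores. The probability that $q$ is within $O(\ln N)$ of two distinct ones is $o(1/N)$ in the simplex model and $o(N^{-1/2})$ in the impartial model. Outside these events, an error requires $q$ to be at a distance $l\le\ln N$ from a single wall. It then occurs with probability $Q(l/\sigma)+o(1/N)$, where $Q$ is the standard normal tail. Note that
$$\int_{\mathbb R}Q(|l|/\sigma)\,dl=\sqrt{2/\pi}\,\sigma. \tag{1}$$

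For a wall $F$, integration along rays gives
$$\mathrm{Vol}_{n-2}(F\cap\mathcal V)/\mathrm{Vol}_{n-1}(\mathcal V)=(n-1)\int_F\varphi.$$
Summing over the walls and using (1) proves the first claim.

In the impartial model, $\sqrt{n/N}\,(q-\mathbb Eq)$ satisfies the local limit theorem, with a standard Gaussian limit on $\mathbf 1^\perp$. The walls are invariant under translation by $\mathbf 1$. So the same computation applies with $\sqrt{n/N}A_{\rm I}$ in place of $(n-1)A_{\rm S}/N$, except that $q$ lies on a lattice.

For a wall with unit normal $u$, split the lattice into lines parallel to some $e_\tau-e_{\tau'}$ with $u_\tau\ne u_{\tau'}$. On each line, (1) is replaced by a Riemann sum of step $|u_\tau-u_{\tau'}|\le\sqrt2$. The integrand is unimodal with maximum $1/2$, so this sum is within $1/\sqrt2$ of (1). Since $\sigma\ge\sqrt{2\ln2}$, it lies in $[\sigma/6,3\sigma/2]$. ∎

Put $c_g=a_g/\|s-gs\|$. Then $c_g=c_{g^{-1}}$, and
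$$2A=\sum_gc_g\|s-gs\|,\qquad \eta:=\sum_ga_gu_g=\sum_gc_g(s-gs). \tag{2}$$

**Lemma 1.** In the impartial model, $\|\eta\|\le\sqrt{2\ln n}$. In the simplex model, $\eta=\mathbf 1-\beta$, where
$$\beta_\tau=n\Pr[X\in K\mid X_\tau=0]\quad\text{and}\quad\sum_\tau\beta_\tau=n.$$

*Proof.* In the Gaussian case $\nabla\varphi=-z\varphi$, and the divergence theorem on $K$ gives $\eta=\mathbb E[X\mid X\in K]$. By Jensen's inequality,
$$e^{\|\eta\|^2}\le\mathbb E[e^{\langle\eta,X\rangle}\mid X\in K]\le ne^{\|\eta\|^2/2}.$$
In the exponential case $\nabla\varphi=-\mathbf 1\varphi$, and the divergence theorem on $K\cap\mathbb R_+^G$ gives $\mathbf 1=\eta+\beta$. Finally, $\eta\perp\mathbf 1$. ∎

### B. An Inequality for Weighted Cayley Graphs

By (2) and Lemma 1, we need to limit the cancellation in the sum $\sum_gc_g(s-gs)$. The difficulty is that the weights can occupy many scales. A direct use of the diameter loses a factor $D$ at every scale. We show that these losses can accumulate only in representations of small dimension, which we treat separately.

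In this subsection, $c_g=c_{g^{-1}}>0$ are arbitrary weights for $g\ne\mathrm{id}$, and $c_{\rm id}=0$. Representations are complex, unitary and finite dimensional.

Define a chain $G=H_0>H_1>\dots>H_k=\{\mathrm{id}\}$ by letting $H_{i+1}$ be a proper subgroup of $H_i$ that minimizes
$$\lambda_i=\sum_{g\in H_i\setminus H_{i+1}}c_g.$$
Then $k\le\log_2n$. This is a subgroup analogue of the decomposition by minimum cuts in [19]. In any representation of $H_i$, put
$$L_i=\sum_{g\in H_i}c_g(I-g),\qquad \mathcal E_i(x)=\sum_{g\in H_i}c_g\|x-gx\|^2=2\langle L_ix,x\rangle .$$
The next lemma is a weighted form of the usual diameter argument for Cayley graphs [20].

**Lemma 2.** For $i<k$ and $h\in H_i$, we have $\|x-hx\|\le D\sqrt{\mathcal E_i(x)/\lambda_i}$. Moreover,
$$\sum_{g\in H_i\setminus H_{i+1}}c_g\|x-gx\|\le2D\|L_ix\|. \tag{3}$$

*Proof.* The elements $g\in H_i$ with $\|x-gx\|^2>\mathcal E_i(x)/\lambda_i$ have total weight less than $\lambda_i$. By minimality of $\lambda_i$, the remaining elements generate $H_i$. Writing $h$ as a product of at most $D$ of them proves the first claim.

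Let $\bar x$ be the average of $hx$ over $H_i$. Then
$$\mathcal E_i(x)=2\langle L_ix,x-\bar x\rangle\le2D\|L_ix\|\sqrt{\mathcal E_i(x)/\lambda_i}.$$
Hence $\sqrt{\lambda_i\mathcal E_i(x)}\le2D\|L_ix\|$, and (3) follows by Cauchy–Schwarz. ∎

**Lemma 3.** Let $j\le i<k$ and $f:H_j\to\mathbb R$, and write $\Delta_g(y)=f(y)-f(yg)$. Suppose that $\sum_{g\in H_j}c_g\Delta_g(y)\le1$ for all $y$. Then the function
$$\Psi(y)=\sum_{g\in H_j\setminus H_{i+1}}c_g|\Delta_g(y)|$$
is at most $40\sqrt kD$ on at least half of some coset $yH_i$ in $H_j$.

*Proof.* Let $\Lambda=\lambda_j+\dots+\lambda_i$ and $\theta=\Lambda/(8kD^2)$. Let $p$ be the probability distribution on $H_j$ proportional to $e^{\theta f}$. By symmetry of the weights,
$$\sum_{y,g\in H_j}c_g\big(p(y)-p(yg)\big)\Delta_g(y)=2\sum_yp(y)\sum_gc_g\Delta_g(y)\le2. \tag{4}$$
Every term on the left is nonnegative.

First, $p$ is nearly invariant under $H_i$. The inequality $(\sqrt a-\sqrt b)^2\le\frac14(a-b)\ln(a/b)$ and (4) give $\mathcal E_j(\sqrt p)\le\theta/2$ in the right regular representation. Choose $l\in[j,i]$ with $\lambda_l\ge\Lambda/k$. For $h\in H_i\subseteq H_l$, Lemma 2 gives
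$$\tfrac12\|p-p(\cdot\,h)\|_1\le\big\|\sqrt p-\sqrt{p(\cdot\,h)}\big\|\le D\sqrt{\theta k/(2\Lambda)}=\tfrac14. \tag{5}$$

Second, $\Psi$ is small on average under $p$. Since $|p(y)-p(yg)|\ge\frac12p(y)\min(1,\theta|\Delta_g(y)|)$, inequality (4) gives
$$\sum_{y,g}c_gp(y)\min\big(|\Delta_g(y)|,\theta\Delta_g(y)^2\big)\le4 .$$
In $\sum_yp(y)\Psi(y)$, the terms with $\theta|\Delta_g(y)|\ge1$ therefore contribute at most $4$. By Cauchy–Schwarz, the others contribute at most $\sqrt{4\Lambda/\theta}=\sqrt{32k}\,D$. The total is at most $10\sqrt kD$, so $\Psi\le40\sqrt kD$ with $p$-probability at least $3/4$.

Now draw $y$ from $p$ and $h$ uniformly from $H_i$. By (5), $\Psi(yh)\le40\sqrt kD$ with probability at least $1/2$. Some $y$ therefore has the required property. ∎

We next use the averaging property of large representations that underlies quasirandomness [21]. Suppose $w$ lies in a sum of irreducible representations of a finite group $H$, each of dimension greater than $t$. Then for the orthogonal projection $P_U$ onto any subspace $U$,
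$$\mathbb E_{h\in H}\|P_Uhw\|^2\le\frac{\dim U}{t}\|w\|^2. \tag{6}$$
Indeed, the positive semidefinite operator $\mathbb E_h(hw)(hw)^*$ has trace $\|w\|^2$ and commutes with $H$. Each of its nonzero eigenvalues has multiplicity greater than $t$, and so is at most $\|w\|^2/t$.

Given an integer $t\ge1$, let $\Pi_i$ be the orthogonal projection onto the sum of the irreducible $H_i$-subrepresentations of dimension greater than $t$. Let $B=700D\ln(2n)$.

**Lemma 4.** Let $j\le i<k$, and let $V$ be a representation of $H_j$ whose image has at most $m$ elements. For all $x\in V$,
$$\|\Pi_iL_{i+1}x\|\le B(2m)^{8/t}\|L_jx\|.$$

*Proof.* If $L_jx=0$, then $x$ is fixed by $H_j$ and the claim is trivial. So assume $\|L_jx\|=1$. Put $v=(L_j-L_{i+1})x$ and $w=\Pi_iv$. We may assume $w\ne0$.

Regard $V$ as a real space with inner product $(\cdot,\cdot)=\operatorname{Re}\langle\cdot,\cdot\rangle$, and let $z$ be a standard Gaussian vector in it. Let $R=\sqrt{2\ln(2n)}$ and $b=40\sqrt kDR$. We bound from both sides the probability of
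$$E=\{z:|(hv,z)|\le b\text{ for at least half of all }h\in H_i\}.$$

With probability at least $1/2$, we have $(yL_jx,z)\le R$ for every $y\in H_j$. Then Lemma 3 applies to $f(y)=(yx,z)/R$. Since $|(yhv,z)|\le R\,\Psi(yh)$, it shows that $y^{-1}z\in E$ for some $y$. There are at most $m$ distinct operators $y$, and each preserves the law of $z$. Hence
$$\Pr[E]\ge1/(2m). \tag{7}$$

For the upper bound, draw $r=\lfloor t/8\rfloor+1$ independent uniform elements $h_1,\dots,h_r$ of $H_i$. Call the tuple *spread* if each $h_aw$ has distance at least $\|w\|/\sqrt2$ from the span of its predecessors. By (6) and Markov's inequality, each step fails with conditional probability at most $1/4$. So for a fixed $z\in E$, with probability at least $(1/2-1/4)^r$ the tuple is spread and $|(h_av,z)|\le b$ for all $a$.

Now fix a spread tuple. Since $\Pi_i$ is a contraction commuting with $H_i$, each $h_av$ also has distance at least $\|w\|/\sqrt2$ from the span of its predecessors. Given the earlier inner products, $(h_av,z)$ is therefore Gaussian with deviation at least $\|w\|/\sqrt2$. It lies in $[-b,b]$ with probability at most $2b/\|w\|$. By Fubini's theorem,
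$$4^{-r}\Pr[E]\le(2b/\|w\|)^r .$$

With (7), this gives $\|w\|\le8b(2m)^{8/t}$. Finally, $\|\Pi_iL_{i+1}x\|\le1+\|w\|$ and $9b\le B$. ∎

For a representation $V$ of $H_j$, let $\chi_j(V)$ be the least constant such that
$$\|L_lx\|\le\chi_j(V)\|L_jx\|\quad\text{for all }l\ge j\text{ and }x\in V.$$
On a direct sum, it is the maximum of its values on the summands. Let $\chi(t)$ be the maximum of $1$ and of $\chi_j(V)$ over all $j$ and all irreducible $V$ of dimension at most $t$.

**Lemma 5.** If the image of $H_j$ in a representation $V$ has at most $m$ elements, then for every integer $t\geq1$,
$$\chi_j(V)\le(k+2)B(2m)^{8/t}\chi(t).$$

*Proof.* A representation of dimension at most $t$ restricts to a sum of such representations. So the ranges of $\Pi_j,\Pi_{j+1},\dots$ decrease. Fix $l>j$, and decompose
$$I=P_j+\dots+P_l+\Pi_l,$$
where $P_j=I-\Pi_j$ and $P_i=\Pi_{i-1}-\Pi_i$ for $i>j$.

The projection $P_i$ commutes with $H_i$. Its range is a sum of irreducible $H_i$-representations of dimension at most $t$. Thus
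$$\|P_iL_lx\|=\|L_lP_ix\|\le\chi(t)\|P_iL_ix\|.$$
For $i=j$, the last norm is at most $\|L_jx\|$. For $i>j$, it is at most $\|\Pi_{i-1}L_ix\|$, which Lemma 4 bounds. Lemma 4 also bounds $\|\Pi_lL_lx\|\le\|\Pi_{l-1}L_lx\|$. There are at most $k+2$ terms. ∎

For small representations we use Theorem 1(c). Theorems of this type were applied to the geometry of orbits by Green [22].

**Lemma 6.** For $t\ge71$, we have $\chi(t)\le2\ell_M\,((t+1)!)^{3/2}$.

*Proof.* Let $j<k$, and let $V$ be an irreducible representation of $H_j$ of dimension at most $t$. By Theorem 1(c), a subgroup $H'\le H_j$ of index $d\le(t+1)!$ has a common eigenvector in $V$. The eigenvalues form a cyclic group $\Omega$, generated by the image of one permutation. Hence $|\Omega|\le\ell_M$.

By Frobenius reciprocity, $V$ is contained in the induced representation on $\mathbb C^d$. There, $H_j$ acts by monomial matrices with nonzero entries in $\Omega$. It suffices to treat this representation.

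Stack the matrices $I-g$, for $g\in H_j\setminus\{\mathrm{id}\}$, into a matrix $J$. Let $C$ be the diagonal matrix that assigns $c_g$ to the rows from $I-g$. Put
$$\phi=CJx,\qquad b=J^*\phi=2L_jx,$$
so that $\phi=CJ(J^*CJ)^{+}b$. Then $\phi$ is a convex combination of solutions of $J^*\phi'=b$ that are supported on linearly independent rows of $J$. This is the adjoint of the weighted least squares identity of [23]. It follows from Cramer's rule and the Cauchy–Binet formula on $(\ker J)^\perp$, where a row basis $S$ receives weight proportional to $\det C_S\,|\det J_S|^2$.

Fix one such $\phi'$. Each row of $J$ has the form $e_a^*-\omega e_{a'}^*$ with $\omega\in\Omega$, and we view it as an edge $aa'$, possibly a loop. Independent rows form a graph on $d$ vertices with at most $d$ edges and at most one cycle in each component.

At a leaf, the value of $\phi'$ on the incident edge has the same modulus as the entry of $b$. Deleting the leaf moves that entry to its neighbor, multiplied by a number of modulus one. This does not increase $\|b\|_1$. So $|\phi'_e|\le\|b\|_1$ on every edge outside the cycles.

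Following the remaining equations around a cycle gives $|1-\omega|\,|\phi'_e|\le\|b\|_1$ for some $\omega\in\Omega$. Independence of the rows forces $\omega\ne1$, so $|1-\omega|\ge1/\ell_M$. It follows that
$$\|\phi\|_1\le d\,\ell_M\|b\|_1\le d^{3/2}\ell_M\|b\|.$$

Finally, $2L_lx$ is obtained by applying $J^*$ to the part of $\phi$ indexed by $H_l$. Each row of $J$ has norm at most $2$, so $\|L_lx\|\le\|\phi\|_1$. ∎

**Theorem 2.** Let $M$ be sufficiently large, and put $\kappa=e^{7\sqrt{M\ln M}}$. For every unitary representation of $G$, every vector $x$, and all weights $c_g=c_{g^{-1}}\ge0$,
$$\sum_gc_g\|x-gx\|\le\kappa\,\Big\|\sum_gc_g(x-gx)\Big\|.$$

*Proof.* By continuity, we may assume that the weights are positive. Summing (3) over $i$ bounds the left side by $2Dk\,\chi_0(V)\|L_0x\|$. By Theorem 1(b), both $2Dk$ and $(k+2)B$ are at most $e^{(1+o(1))\nu}$.

Apply Lemma 5 with $m=n$ and $t_1=\lceil M^{3/4}\rceil$. Since $(2n)^{8/t_1}=e^{o(\nu)}$,
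$$\chi_0(V)\le e^{(1+o(1))\nu}\chi(t_1).$$

By Theorem 1(c) and (d), the image of any $H_j$ in dimension at most $t_1$ has at most $(t_1+1)!\,3^{M/3}=3^{M/3+o(M)}$ elements. Apply Lemma 5 again to these representations, with $t_2=\lceil2\sqrt{M/\ln M}\,\rceil$:
$$\chi(t_1)\le e^{(1+\frac43\ln3+o(1))\nu}\chi(t_2).$$

Since $\ln((t_2+1)!)=(1+o(1))\nu$, Lemma 6 and Theorem 1(a) give $\chi(t_2)\le e^{(5/2+o(1))\nu}$. The coefficients of $\nu$ add up to $3+\frac43\ln3+\frac52<6.97$. All the $o(1)$ terms depend on $M$ alone. ∎

### C. The Worst Error Rate in the Impartial Model

**Theorem 3.** For all sufficiently large $M$,
$$\ell_M/6\le\sup_sA_{\rm I}\le e^{7\sqrt{M\ln M}}\sqrt{\ln M!}\,.$$
Consequently, in the impartial model,
$$\sup_s\ \limsup_{N\to\infty}\ \frac{P_e}{\sigma\sqrt{M!/N}}=\exp\big(\Theta(\sqrt{M\ln M})\big).$$

*Proof.* The upper bound follows from (2), Lemma 1 and Theorem 2. The lower bound is attained by the clock rule of Section IV. The last claim follows from Proposition 1 and Theorem 1(a). ∎

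*Remark:* By Crofton's formula, a uniformly random planar projection of $\operatorname{conv}\{ys:y\in G\}$ has $\sqrt{8\pi}\,A_{\rm I}$ vertices on average. Every free orbit of an orthogonal representation of $G$ is congruent to such a set $\{ys\}$, as one sees by taking the square root of its Gram matrix. So although an orbit polytope of this kind has $M!$ vertices, its random shadow has only $\exp(O(\sqrt{M\ln M}))$ on average. This is best possible up to the constant in the exponent.

### D. The Worst Error Rate in the Simplex Model

**Theorem 4.** For all sufficiently large $M$, every ranking scoring rule satisfies $A_{\rm S}\le(M!-1)/\sqrt2$. Equivalently, in the simplex model,
$$\lim_{N\to\infty}NP_e\le\frac{\sigma\,(M!-1)^2}{\sqrt\pi}.$$
Equality holds exactly for the rarest ballot rules.

*Proof.* Equality for the rarest ballot rules is checked in Section IV. Suppose that
$$\sum_ga_g\ge\sqrt2\,(n-1). \tag{8}$$
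The idea is to show that the absence of one particular ballot almost determines the outcome, and then that this forces a rarest ballot rule. All estimates are uniform in $s$ as $M\to\infty$. Note that $\kappa$ and $2^M$ are both $n^{o(1)}$.

Let $c_g$ be as in (2), and let $L=\sum_gc_g(I-g)$, so that $Ls=\eta$. Choose $o\in G$ to maximize $\beta_o$. By Lemma 1,
$$\|\eta\|^2=\|\beta\|^2-n\le n\beta_o,\qquad\|\eta\|_1\le2n. \tag{9}$$
By (8), (9) and Theorem 2, we have $\beta_o\ge n/\kappa^2$.

*Step 1: no single wall is large.* Fix $g$ with $a_g>0$. Since $u_{g^{-1}}=-g^{-1}u_g$, the $o$-coordinates of $u_g$ and $u_{g^{-1}}$ are, up to sign, two different coordinates of the unit vector $u_g$. As $a_g=a_{g^{-1}}$, we may assume $(u_g)_o^2\le1/2$.

Given $X\in K$, the variables $X_o$ and $\langle u_g,X\rangle$ are nonnegative and log-concave, with densities $\beta_o$ and $a_g$ at zero. Their tails are log-concave, and hence are at most $e^{-\beta_ot}$ and $e^{-a_gt}$. So the event
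$$X_o\le2/\beta_o,\qquad0\le\langle u_g,X\rangle\le2/a_g$$
has unconditional probability at least $(1-2e^{-2})/n\ge1/(2n)$.

Given $X_o$ alone, $\langle u_g,X\rangle$ has variance at least $1/2$, and so has density at most $\sqrt2$. The same event therefore has probability at most $4\sqrt2/(\beta_oa_g)$. Thus
$$a_g\le12n/\beta_o\le12\kappa^2=n^{o(1)}. \tag{10}$$

*Step 2: $\beta_o=(1-o(1))n$.* Let $\Pi$ project $\mathbb R^G$ onto its irreducible components of dimension greater than $n^{1/4}$. The group $G$ has at most $2^M$ irreducible representations, all real. So $I-\Pi$ has rank at most $2^M\sqrt n$. Its diagonal entries are equal, which gives $\|(I-\Pi)e_\tau\|\le n^{-1/4+o(1)}$. By (9), $\|(I-\Pi)\eta\|\le n^{3/4+o(1)}$.

Put $x=\Pi s$ and $a_g'=c_g\|x-gx\|\le a_g$. Theorem 2, applied to $s-x$, gives
$$\sum_g(a_g-a_g')\le\kappa\|(I-\Pi)\eta\|=o(n).$$
In particular $x\ne0$.

By (6), $\mathbb E_g\langle gx,x\rangle^2\le n^{-1/4}\|x\|^4$. So at most $n^{19/20}$ elements $g$ satisfy $\langle gx,x\rangle>n^{-1/10}\|x\|^2$. By (10), they contribute $o(n)$ to $\sum_ga'_g$. All other elements satisfy $\|x-gx\|\ge(\sqrt2-o(1))\|x\|$. With (8) and (9), we obtain
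$$(2-o(1))\,n\|x\|\le\sum_ga_g'\|x-gx\|=2\langle Lx,x\rangle=2\langle\Pi\eta,x\rangle\le2\sqrt{n\beta_o}\,\|x\|.$$
Hence $\beta_o=(1-\zeta)n$, where
$$\zeta=\Pr[X\notin K\mid X_o=0]=o(1).$$

*Step 3: $s$ is close to a multiple of $e_o$.* After adding a multiple of $\mathbf 1$, write $s=-\alpha e_o+w$ with $w_o=0$ and $w\perp\mathbf 1$. Let $\rho=\|w\|$, and suppose for now that $\rho>0$.

Condition on $X_o=0$. Let $\mu$ be the smallest of the other coordinates, and let $go$ be its index. Then $g$ is uniform on $G\setminus\{\mathrm{id}\}$, and
$$X=\mu(\mathbf 1-e_o)+X'.$$
Here $X'$ vanishes at $o$ and $go$. Given $g$, its other coordinates are independent exponentials. The variable $\mu$ is exponential of rate $n-1$ and independent of $(g,X')$. We have
$$\langle gs-s,X\rangle=\langle gw-w,X'\rangle-\mu(\alpha+w_{g^{-1}o}). \tag{11}$$

Over $g\in G$, the quantity $\|gw-w\|^2$ has mean $2\rho^2$ and is at most $4\rho^2$. So at least $n/3$ elements satisfy $\|gw-w\|\ge\rho$. All but $2\sqrt n$ of these also satisfy $|w_{go}|,|w_{g^{-1}o}|\le\rho n^{-1/4}$. This leaves at least $n/4$ elements.

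For each of them, $\langle gw-w,X'\rangle$ is log-concave, with mean $o(\rho)$ and deviation at least $(1-o(1))\rho$. It exceeds $\rho/10$ with probability at least $1/e-1/10-o(1)\ge1/4$. Whenever (11) is positive, $X\notin K$. Therefore
$$\zeta\ge\frac1{16}\left(1-\exp\Big(-\frac{(n-1)\rho}{10(|\alpha|+\rho)}\Big)\right).$$
Since $\zeta=o(1)$, we must have $\alpha\ne0$. After scaling so that $|\alpha|=1$,
$$\rho=O(\zeta/n). \tag{12}$$
If $\rho=0$, then $\alpha\neq0$ by Definition 1, and (12) holds trivially.

*Step 4: equality.* For every $g\ne\mathrm{id}$, we have $\|s-gs\|\ge\sqrt2-2\rho$. By (8) and Lemma 1,
$$(\sqrt2-2\rho)\sqrt2\,(n-1)\le\sum_ga_g\|s-gs\|=2\langle\eta,s\rangle=2\alpha(\beta_o-1)-2\langle\beta,w\rangle.$$
Moreover, $|\langle\beta,w\rangle|\le\rho\sum_{\tau\ne o}\beta_\tau=\rho\zeta n$. The left side is positive, so $\alpha=1$. Substituting $\beta_o=(1-\zeta)n$ gives
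$$\zeta(1-\rho)\le\sqrt2\,\rho .$$
For large $M$, this is compatible with (12) only if $\zeta=\rho=0$. Thus $s=-e_o$. ∎

## IV. Examples

We now compute the areas for three kinds of rules. The second and third complete the proofs of Theorems 4 and 3.

**Positional rules.** The walls fill $\binom M2$ hyperplanes. Hence $A_{\rm I}=\binom M2/\sqrt{2\pi}$, and Webb's theorem gives $A_{\rm S}\le\binom M2/\sqrt2$, as in [1]. In these terms, Theorem 4 says that all the walls of a ranking scoring rule together have at most the area of $M!-1$ largest central sections of the simplex.

**Rarest ballot rules.** There are $\binom n2$ walls. On each, two coordinates are equal and all others are at least as large. In the simplex model, each wall has weighted area $\sqrt2\int_0^\infty e^{-nt}\,dt=\sqrt2/n$. Hence $A_{\rm S}=(n-1)/\sqrt2$.

In the impartial model, $\sqrt2\sum_ga_g=2\langle\eta,s\rangle\le2\sqrt{2\ln n}$, so $A_{\rm I}\le\sqrt{\ln n}$. For large $M$, the worst rule in the simplex model is therefore more accurate in the impartial model than every positional rule.

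**The clock rule.** Choose $h\in G$ of order $\ell=\ell_M\ge3$. For a small $\theta>0$, let
$$s=\sum_{j=0}^{\ell-1}\big(1+\theta\cos(2\pi j/\ell)\big)\,e_{h^j}.$$
The vector $s$ has a unique maximum at the identity. So it satisfies Definition 1, and the rule returns the common ballot of a unanimous profile. Put
$$U_y=\sum_jz_{yh^j},\qquad W_y=\sum_je^{2\pi\mathrm ij/\ell}z_{yh^j}.$$
On input $z$, the ranking $yh^m$ has score
$$U_y+\theta\operatorname{Re}\big(e^{-2\pi\mathrm im/\ell}W_y\big).$$
As $\theta\to0$, the rule selects the most popular coset of $\langle h\rangle$, arranges its rankings on a circle, and returns the one nearest to the circular mean of the votes in that coset.

The hyperplane $u_h^\perp$ does not depend on $\theta$. It is defined by $\arg W_{\rm id}\equiv\pi/\ell\pmod\pi$. Consider the part of it where $\arg W_{\rm id}=\pi/\ell$ and $U_{\rm id}$ is strictly the largest of the $n/\ell$ coset sums. Each point of this part belongs to $F_h$ once $\theta$ is small enough.

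Under the Gaussian measure, the coset sums are independent and identically distributed. The variable $W_{\rm id}$ is rotation invariant and independent of them. So this part has weighted area $\frac1{2\sqrt{2\pi}}\cdot\frac\ell n$. By Fatou's lemma,
$$\liminf_{\theta\to0}a_h\ge\frac{\ell}{2\sqrt{2\pi}}>\frac\ell6.$$
Since $h\ne h^{-1}$, we get $A_{\rm I}\ge a_h>\ell_M/6$ for small $\theta$.

## V. Conclusions

We have determined how much accuracy the user of a noisy ranking histogram can lose through the choice of a neutral maximum likelihood rule. On the rank simplex, the worst case comes from profiles in which some ballot is almost absent, and for large $M$ the rarest ballot rules are the only extremal ones. With independent ballots, such profiles are negligible, and the worst case is polynomially related to Landau's function.

Two points remain open. We have located the constant in the exponent of Theorem 3 only between $1$ and $7$. We also do not know whether Theorem 4 holds for every $M\ge3$.
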